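# Price of the Bias in the Generalized Variant Support Vector Machine: From a Square Root to a Logarithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized variant support vector machine (GVSVM) penalizes the bias by $b^2/(2t)$ and approaches the standard support vector machine (SVM) as $t\to\infty$. Its classical online guarantee, however, diverges in that limit. This paper asks how many online mistakes are unavoidable on data in the unit ball whose optimal GVSVM objective is at most $N/2$. The leading term is shown to be the same as without a bias, for every $t$ and every soft-margin parameter $c$. The excess caused by the bias changes order at $c=1$. It has order $\min\{tN,\sqrt N\}$ for $c<1$ and order $\ln(1+\min\{t,1\}N)$ for $c\ge1$. For hard margins, the optimal bound is found up to a vanishing error, uniformly in $t$. For the standard SVM it is $\lfloor N+\ln N-\ln\ln N+1+o(1)\rfloor$, whereas the classical bound is $4N$. Finally, for $c\ge1$, retraining the GVSVM after every example misses the optimum by a constant factor for each fixed $t$.**

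***Index Terms*—Bias term, generalized variant SVM (GVSVM), hinge loss, mistake bound, online learning.**

## I. Introduction

SVM solvers often penalize the bias, because this removes the equality constraint from the dual problem [2]. Let $S$ be a finite sequence of examples $(x_i,y_i)$, with $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Twice the optimal value of the GVSVM of Mohammadi, Mousavi, and Effati [1] is

$$J(S)=\min_{w,b}\Big\{\|w\|^2+\frac{b^2}{t}+2c\sum_i\big(1-y_i(\langle w,x_i\rangle+b)\big)_+\Big\}.\tag{1}$$

The standard SVM is the case $t=\infty$. In [1], the limit $t\to\infty$ is studied, and the largest available $t$ is recommended.

The value (1) also measures how hard the data are to learn. Suppose that each label must be predicted before it is revealed, and that $J(S)\le N$. If the bias is fixed at zero, the optimal number of mistakes is $\lfloor N/\psi\rfloor$, where

$$\psi=\begin{cases}2c-c^2,&c<1\\1,&c\ge1.\end{cases}$$

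The upper bound follows from standard perceptron and dual-ascent arguments [3]–[5], and orthonormal points give the lower bound.

A penalized bias is an additional feature of size $\sqrt t$. For hard margins, Novikoff's theorem [3] therefore gives $(1+t)N$ mistakes, which is vacuous in the recommended limit. For the standard SVM, the textbook bound is $4N$ [6]. If a classifier has total hinge loss $H$, the bounds in [7], with the best scaling of the additional feature, show that the number $M$ of mistakes satisfies

$$M\le H+(\|w\|+|b|)\sqrt M.\tag{2}$$

Here $|b|$ can be as large as $\|w\|$.

Online maximum-margin methods [8] have been extended to a free bias [9], [10]. The closest work is that of Ho-Nguyen *et al.* [10]. Their translation-invariant bounds improve on the perceptron for well-clustered separable data and match its worst case up to a logarithmic factor. None of these results determines how many mistakes the bias itself causes.

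This paper makes the following contributions.

1. The order of the excess is determined for all $c$ and $t$. For the standard SVM, it is $\sqrt N$ when $c<1$ and $\ln N$ when $c\ge1$.
2. The term $|b|$ in (2) is replaced by an absolute constant.
3. For hard margins, an asymptotically exact formula is obtained for all $t$.
4. The retrained GVSVM is shown to be suboptimal in the leading term.

Section II states the results. Section III treats $c<1$, and Sections IV and V give the upper and lower bounds for $c\ge1$. Section VI examines retraining. Sections VII and VIII discuss and summarize the findings.

## II. Online Problem for the GVSVM

### A. Formulation

All points lie in the unit ball of an infinite-dimensional real Hilbert space. Let $c,t\in(0,\infty]$ and $\tau=1/t$. The value $c=\infty$ means hard constraints, with $J=\infty$ if they are infeasible. For a ball of radius $R$, replace $(N,c,t)$ by $(R^2N,R^2c,t/R^2)$.

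A minimizer of (1) can always be chosen with

$$|b|\le1+\|w\|.\tag{3}$$

Indeed, lowering a larger positive $b$ to $1+\|w\|$ leaves the positive examples without loss and increases no other term. Negative $b$ is symmetric.

*Definition 1:* $L_{c,t}(N)$ is the smallest number of mistakes that a deterministic learner, knowing $c$, $t$, and $N$, can guarantee on all sequences with $J(S)\le N$.

### B. Main Results

*Theorem 1:* Define

$$\Pi=\begin{cases}\min\{tN,\sqrt N\},&c<1\\ \ln(1+\min\{t,1\}N),&c\ge1.\end{cases}$$

There are positive constants $C_1,C_2,C_3$, depending only on $c$, such that for all $t\in(0,\infty]$ and $N\ge1$,

$$C_1\Pi-C_3\le L_{c,t}(N)-N/\psi\le C_2\Pi+C_3.$$

*Theorem 2:* Let $\varphi(X)=X$ for $0\le X\le1$ and $\varphi(X)=1+\ln X$ for $X\ge1$. Put

$$G(N)=\varphi\Big(\frac{N}{\tau+\ln N}\Big).$$

As $N\to\infty$, uniformly in $t\in(0,\infty]$,

$$L_{\infty,t}(N)=\lfloor N+G(N)+o(1)\rfloor.$$

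Thus Novikoff's bound is asymptotically exact for $t\le1/N$. Beyond that value, the true excess grows at most logarithmically.

### C. Trees and the Dual Problem

A *tree of depth $M$* specifies points $x_k=x_k(y_1,\dots,y_{k-1})$ for $k\le M$. Each choice of the labels gives a *path* of $M$ examples.

*Lemma 1 (Littlestone [11]):* Let $\mathcal F$ be a nonempty family of finite sequences that is closed under taking subsequences. Its optimal mistake bound is the supremum of the depths of trees whose paths all lie in $\mathcal F$.

*Proof:* Such a tree lets an adversary contradict every prediction. Conversely, assume that the supremum is finite. Let $d(S)$ be the largest depth of a tree whose paths, appended to $S$, all lie in $\mathcal F$. Appending an example cannot increase $d$. For a given point, at most one label preserves $d$, since otherwise two trees could be joined into a deeper one. Predicting that label, when it exists, makes $d$ decrease at every mistake. ■

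Let $(w,b)$ minimize (1), and let $u_k\in[0,c]$. Using $c(\cdot)_+\ge u_k(\cdot)$ and completing the square in $w$ gives

$$J\ge2\sum_ku_k-\Big\|\sum_ku_ky_kx_k\Big\|^2+\tau b^2-2b\sum_ku_ky_k.\tag{4}$$

Below, $\mathbb E$ denotes expectation over independent uniform labels along a tree. For finite $t$, the last two terms of (4) total at least $-t(\sum_ku_ky_k)^2$. Taking all $u_k$ equal to $u\le c$ and using the orthogonality of martingale increments yields the classical bound

$$\mathbb EJ\ge\big(2u-(1+t)u^2\big)M.\tag{5}$$

## III. Square-Root Regime

### A. Upper Bound

With a free bias, the multipliers in (4) must nearly balance the two classes. We offset each new multiplier by small changes to earlier ones, and restart before the box constraint can fail.

*Lemma 2:* There is an absolute constant $K$ such that, for all $c\le1$, all $t$, and every tree of depth $M\ge1$,

$$\mathbb EJ\ge(2c-c^2)M-Kc\sqrt M.$$

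*Proof:* Put $\mu=1024$ and

$$\sigma_k=\min\{1/2,\ 36(M+\mu)^{1/4}k^{-3/4}\},\qquad\gamma_k=1-\sigma_k.$$

Divide the rounds into consecutive blocks, and renumber the rounds of each block as $\mu+1,\mu+2,\dots$. Within a block, define

$$T_{k,j}=\sum_{k<i\le j}\frac{\gamma_iy_i}{i-1}.$$

The block ends after round $j$ if the path ends, or if $|T_{k,j}|>\sigma_k/2$ for some $\mu<k\le j$. Call the second event a *failure*. With $j$ the last round of the block, set

$$u_k=c(\gamma_k-y_kT_{k,j}).$$

One round changes $T_{k,j}$ by at most $1/k\le\sigma_k/2$. Hence $|T_{k,j}|\le\sigma_k$, and $u_k\in[0,c]$.

We first bound the number of blocks. Let $n=2^r\mu<M+\mu$, where $r\ge0$ is an integer. A failure with $n<k\le2n$ implies $\max_j|T_{n,j}|>\sigma_{2n}/4$. The variance of $T_{n,j}$ is at most $2/n$. By Kolmogorov's inequality, conditionally on the preceding blocks, this event has probability at most

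$$\frac{32}{n\sigma_{2n}^2}\le\frac{128}{n}+0.07\sqrt{\frac{n}{M+\mu}}.$$

The sum over $r$ is less than $1/2$. The expected number of blocks is therefore at most two.

Within a block, exchanging the order of summation gives, for any scalars or vectors $a_k$,

$$\sum_ku_ky_ka_k=c\sum_i\gamma_iy_i\Big(a_i-\frac1{i-1}\sum_{\mu<k<i}a_k\Big).\tag{6}$$

The position of a round within its block is determined by earlier labels. We apply (6) three times and sum over the blocks.

For $a_k=y_k$, the result is $c\sum_i\gamma_i$ plus a martingale with mean zero. In each block, $\sum_i\sigma_i\le144\sqrt{M+\mu}$. Hence

$$\mathbb E\sum_ku_k\ge cM-288c\sqrt{M+\mu}.$$

For $a_k=1$, the result is a martingale with increments $c\gamma_iy_i\mu/(i-1)$. Hence

$$\mathbb E\Big(\sum_ku_ky_k\Big)^2\le4c^2\mu.$$

For $a_k=x_k$, the increments are $c\gamma_iy_i(x_i-m_i)$, where $m_i$ is the mean of $\mu$ zero vectors and the earlier points of the block. The sum $\sum_i\frac{i-1}{i}\|x_i-m_i\|^2$ over a block equals the total squared deviation of all these vectors from their final mean. It is therefore at most the length of the block. Since $\|x_i-m_i\|\le2$,

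$$\mathbb E\Big\|\sum_ku_ky_kx_k\Big\|^2\le c^2\big(M+8\ln(1+M)\big).$$

Finally, the zero classifier shows that $J\le2M$, so (3) gives $|b|\le1+\sqrt{2M}$. Drop $\tau b^2$ from (4), bound its last term by the Cauchy–Schwarz inequality, and substitute the three estimates. ■

*Corollary 1:* Let $U>0$. Consider the sequences on which some classifier with $\|w\|\le U$ and arbitrary bias has total hinge loss at most $H$. Their optimal mistake bound $M$ satisfies

$$M\le H+(U+K/2)\sqrt M.$$

*Proof:* By Lemma 1, it suffices to consider a tree of depth $M$ with paths in this family. The claim is immediate if $M\le U^2$. Otherwise, apply Lemma 2 with $t=\infty$ and $c=U/\sqrt M$, and use $J\le U^2+2cH$. ■

### B. Lower Bound

When $c<1$, a small bias lowers the objective in proportion to the imbalance of the labels. Cover's backward-induction idea [12] turns the average saving into a saving on every path.

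*Lemma 3:* For $c<1$ there is $\kappa>0$ such that, for all $t$ and $M\ge2$, some tree of depth $M$ satisfies, on every path,

$$J\le\psi M-\kappa\min\{tM,\sqrt M\}+1.$$

*Proof:* Let $m=\lceil M/2\rceil$, $\rho=c(1-c)/2$, and $Y=\sum_{k\le M}y_k$. The function

$$F(s)=\max_{|b|\le\rho}(2cbs-\tau b^2)$$

is even, convex, and $2c\rho$-Lipschitz. Put $P_k=\mathbb E[F(Y)\mid y_1,\dots,y_k]$. For $k>m$, write $P_k-P_{k-1}=2c\theta_ky_k$. Then $\theta_k$ depends only on earlier labels, and $|\theta_k|\le\rho$. Set $\theta_k=0$ for $k\le m$.

With orthonormal vectors $e_k$, define the unit vectors

$$x_k=\sqrt{1-\frac{\theta_k^2}{c^2m}}\;e_k-\frac{\theta_k}{cm}\sum_{j\le m}y_je_j.$$

Take $w=c\sum_ky_ke_k$, and let $b$ attain $F(Y)$. Every margin is at most $c+2\rho\le1$. The $k$th hinge loss thus equals one minus the margin, and is at most

$$1-c+\frac{\theta_k^2}{cm}-y_k(b-\theta_k).$$

Summing gives

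$$J\le\psi M+1-F(Y)+(P_M-P_m)=\psi M+1-P_m.$$

Let $Y'=\sum_{k>m}y_k$. Its second and fourth moments give $\mathbb E|Y'|\ge\sqrt{(M-m)/3}\ge\sqrt M/3$. Since $P_m$ is an even convex function of $Y-Y'$, Jensen's inequality yields

$$P_m\ge\mathbb EF(Y')\ge F(\sqrt M/3).$$

For $s>0$, the choice $b=\min\{\rho,cts\}$ shows that $F(s)\ge cs\min\{\rho,cts\}$. The lemma follows. ■

*Proof of Theorem 1 for $c<1$:* Suppose that a tree of depth $M$ has $J\le N$ on every path. Lemma 2 and (5) with $u=c$ give

$$\psi M\le N+\min\{c^2tM,Kc\sqrt M\}.$$

This implies $M=O(N)$, and then the upper bound.

For the lower bound, take $M=\lfloor(N+\kappa\Pi-1)/\psi\rfloor$. If $M\le N/\psi$, orthonormal points have $J\le\psi M\le N$. Otherwise $M>N$, and Lemma 3 gives $J\le N$. Lemma 1 completes the proof. ■

## IV. Logarithmic Regime: A Vote Among GVSVMs

The learners in this section use many GVSVMs with the small parameter $s=1/N$, each with its bias penalty centered at a different value $\beta$. Define

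$$W_S(\beta)=(1+s)\min_{w,b}\Big\{\|w\|^2+\frac{(b-\beta)^2}{s}+2c\sum_i\big(1-y_i(\langle w,x_i\rangle+b)\big)_+\Big\}.$$

In the variables

$$z=\sqrt{1+s}\,\Big(w,\frac{b-\beta}{\sqrt s}\Big),\qquad\tilde x=\frac{(x,\sqrt s)}{\sqrt{1+s}},$$

the regularizer is $\|z\|^2$, the score is $\langle z,\tilde x\rangle+\beta$, and $\|\tilde x\|\le1$.

Fix $S$, $\beta$, and a new point $x$. Let $z$ be the current minimizer and $f$ its score at $x$, and put $\ell_y=(1-yf)_+$. Write $W$ and $W_y$ for the values before and after appending $(x,y)$.

We use the following form of Vovk's aggregation principle [13]. Suppose that a potential $Z(S)\ge0$ never increases when an example is appended, and that its two possible next values satisfy

$$Z_{+1}+Z_{-1}\le2e^{-\eta}Z.\tag{7}$$

Predict the label with the larger next value. Each mistake multiplies $Z$ by at most $e^{-\eta}$. The number of mistakes is therefore at most $\eta^{-1}\ln(Z(\emptyset)/Z(S))$.

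### A. Soft Margins

*Proof of the upper bound in Theorem 1 for $c\ge1$:* Since $J$ is nondecreasing in $c$, it suffices to treat $c=1$. Strong convexity gives

$$W_y-W\ge\min_{r\ge0}\{r^2+2(\ell_y-r)_+\}=\ell_y^2-(\ell_y-1)_+^2=:D_y.$$

For $0\le f\le1$,

$$\frac12\sum_ye^{-D_y/4}=e^{-1/4-f^2/8}\cosh(f/2-f^2/8)\le e^{-1/4}.$$

The left side is even in $f$ and decreases for $f\ge1$, so the bound holds for all $f$. Hence

$$Z(S)=\sum_{\beta\in\sqrt s\,\mathbb Z,\ |\beta|\le2\sqrt N}e^{-(W_S(\beta)+\tau\beta^2)/4}$$

satisfies (7) with $\eta=1/4$. Comparison with an integral gives

$$Z(\emptyset)\le1+4\sqrt{N\min\{t,N\}}\le5e^{\Pi}.$$

If $J(S)\le N$, take a minimizer satisfying (3), and round its bias toward zero to a grid point $\beta$. Then $W_S(\beta)+\tau\beta^2\le(1+s)(N+1)\le N+3$. There are thus at most $N+3+4\ln5+4\Pi$ mistakes. ■

### B. Hard Margins

Let $c=\infty$. The exact bound uses an additional gain: a decision boundary that misses the center of the ball cuts it in a smaller section.

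*Lemma 4:* For every $\lambda\ge-1$,

$$W_y-W\ge\ell_y^2-2\lambda\ell_yy(f-\beta)-\lambda^2W.$$

*Proof:* We may assume that the new problem is feasible, with minimizer $z+d$. Optimality of $z$ gives $\langle z,d\rangle\ge0$, and the new constraint gives $\ell_yy\langle d,\tilde x\rangle\ge\ell_y^2$. Now use

$$W_y-W=2\langle z,d\rangle+\|d\|^2\ge2\langle z+v,d\rangle-\|v\|^2$$

with $v=\ell_yy\tilde x+\lambda z$. ■

*Proof of the upper bound in Theorem 2:* If $t\le1/N$, then Lemma 1 and (5) with $u=1/(1+t)$ give the bound $N+tN=N+G(N)+o(1)$.

Assume that $t>1/N$ and that $N$ is large. Put

$$\Lambda=\ln N,\qquad\delta=1/\Lambda,\qquad A=36\Lambda^6,\qquad\nu=\frac{1+s}{t-s}=\frac{(N+1)\tau}{N-\tau}.$$

Let $g=\min\{|\beta|,2\}$ if $|\beta|\ge\delta$, and let $g=0$ otherwise. With $h=(1-\delta)^3g^2$, define

$$\Psi_\beta(U)=U+h\ln\frac{N}{U+A},\qquad Z(S)=\int_{|\beta|\le2\sqrt N}e^{-\Psi_\beta(W_S(\beta)+\nu\beta^2)/2}\,d\beta.$$

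Each $\Psi_\beta$ is increasing on $[0,\infty)$, so $Z$ never increases.

We verify (7), with $\eta=1/2$, for each integrand. Write $T=W+\nu\beta^2+A$. By concavity of the logarithm, $\Psi_\beta$ increases by at least $(1-h/T)(W_y-W)$. Also, $\ln\cosh f\le f^2/2-f^4/12+f^6/45$ gives

$$\frac12\sum_ye^{-\ell_y^2/2}=e^{-(1+f^2)/2}\cosh f\le e^{-1/2-f^4/18},\qquad|f|\le1.\tag{8}$$

First suppose that $|f|<\delta g$. Then $|f-\beta|\ge p:=(1-\delta)g$. Lemma 4 with $\lambda=-y\,\mathrm{sign}(f-\beta)\ell_yp/T$, for which $|\lambda|\le4/A$, gives

$$W_y-W\ge\ell_y^2(1+p^2/T).$$

Since $h=(1-\delta)p^2$ and $p^2/T\le\delta$, we have $(1-h/T)(1+p^2/T)\ge1$. Thus (8) implies (7).

Next suppose that $|f|\ge\delta g$, and take $\lambda=0$. We must bound $\frac12\sum_ye^{-(1-h/T)\ell_y^2/2}$. This expression decreases for $|f|\ge1$, so assume that $|f|\le1$. By (8), it is at most $e^{2h/T-1/2-f^4/18}$. Since $g=0$ or $g\ge\delta$,

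$$2h/T\le g^2\delta^6/18\le(\delta g)^4/18\le f^4/18.$$

Again (7) follows.

It remains to estimate the two ends of the potential. Using $\ln(A+\nu\beta^2)\le\ln A+\nu\beta^2/A$, we obtain

$$\Psi_\beta(\nu\beta^2)\ge(1-o(1))(\nu+\Lambda)\min\{\beta^2,4\}-\delta,$$

uniformly in $\beta$ and $t$. The range $|\beta|>2$ contributes at most $5\sqrt N e^{-(2-o(1))(\nu+\Lambda)}$ to $Z(\emptyset)$. Therefore

$$Z(\emptyset)\le(1+o(1))\sqrt{2\pi/(\nu+\Lambda)}.$$

If $J(S)\le N$, let $b^*$ be an optimal bias satisfying (3), and put $\beta^*=(1-s\tau)b^*$. Completing the square gives

$$W_S(\beta)+\nu\beta^2\le\bar U:=N+1+(N+1+\nu)(\beta-\beta^*)^2.$$

Since $\Psi_\beta(\bar U)\le\bar U$ and $|\beta^*|\le1+\sqrt N$,

$$Z(S)\ge(1-o(1))e^{-(N+1)/2}\sqrt{2\pi/(N+1+\nu)}.$$

The number of mistakes is thus at most $N+1+\ln\frac{N+1+\nu}{\nu+\Lambda}+o(1)$. Finally,

$$\frac{N+1+\nu}{\nu+\Lambda}=\frac{N}{\tau+\Lambda-\Lambda(\tau+1)/(N+1)}=\frac{(1+o(1))N}{\tau+\Lambda},$$

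and $1+\ln X\le\varphi(X)$ for all $X>0$. ■

## V. Logarithmic Regime: A Matching Tree

The tree below adaptively perturbs a regular simplex, the standard configuration for shattering with a margin [14]. Its decreasing shrinkage parameter resembles that of Takimoto and Warmuth [15], whose minimax regret for Gaussian density estimation also contains $\ln M-\ln\ln M$.

*Lemma 5:* For $c=\infty$, there are trees of depth $M$ with $J\le M-G(M)+o(1)$, uniformly in $t$ and in the path.

*Proof:* If $\tau\ge M-1$, the matrix with diagonal entries $1$ and other entries $-t$ is positive semidefinite. Choose points with this Gram matrix. The classifier

$$w=\frac{\sum_ky_kx_k}{1+t},\qquad b=\frac{t\sum_ky_k}{1+t}$$

interpolates the labels. Its value is $M/(1+t)=M-tM+o(1)$, and $G(M)\le tM$.

Now let $\tau<M-1$ and fix $\epsilon\in(0,1/2)$. Implied constants below depend only on $\epsilon$. The function $F(v)=Mv/(M+v)$ is increasing and $1$-Lipschitz on $[0,\infty)$. Put

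$$\tau'=\frac{M\tau}{M-1},\qquad\sigma=F^{-1}(\tau'),\qquad\mu=\sigma+(1+3\epsilon)\ln M,\qquad m=\min\{M,\lceil\epsilon\mu\rceil\}.$$

*1) Construction.* Let $e_0,\dots,e_M$ be orthonormal, and write $\mathbf 1_k=e_1+\dots+e_k$. We construct points $p_k$ with $\langle p_k,\mathbf 1_M\rangle=1$ and vectors $v_k$ with $\langle v_k,p_j\rangle=y_j$ for $j\le k$. Write

$$v_k=d_k+a_k\mathbf 1_k,\qquad d_k\perp\mathbf 1_k,\qquad B_k=\|d_k\|^2.$$

Start with $p_j=e_j$ for $j\le m$, with $\mu_m=\mu$, and with

$$v_m=\sum_{j\le m}y_je_j+\frac{\sum_{j\le m}y_j}{\sqrt{m+\mu}}\,e_0.$$

For $m\le k<M$, set

$$\Delta=\frac{1+2\epsilon}{B_k},\qquad\mu_{k+1}=\mu_k-\Delta,\qquad Q=k+\mu_{k+1},$$

$$\beta=\frac{ka_k}{Q},\qquad r=\sqrt{1+\frac{(1+\epsilon)\beta^2}{B_k}},\qquad\theta=a_k+\frac{\beta-a_k}{r},$$

and define

$$p_{k+1}=\frac{e_{k+1}}r+\Big(1-\frac1r\Big)\frac{\mathbf 1_k}{k}-\frac{\theta d_k}{B_k},\qquad v_{k+1}=v_k+(\beta+ry_{k+1})e_{k+1}.$$

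The required inner products follow by substitution, and $p_{k+1}$ depends only on earlier labels.

*2) Validity.* There is nothing to check if $m=M$. Otherwise, $m\ge\epsilon\mu\ge\epsilon\ln M$ and $B_m\ge m^2/(m+\mu)\ge\epsilon m/2$. We show by induction that, for large $M$, every step has $\mu_{k+1}\ge\sigma$ and $r\le2$.

Assume this for the steps $j<k$. In each of them, $|\beta|\le|a_j|$, so $|a_{j+1}|\le|a_j|+2/(j+1)$. Consequently,

$$|a_j|\le1+2\ln(j/m)\le2\sqrt{j/m},\qquad m\le j\le k.$$

In step $j$, it follows that $|\beta-a_j|\le|a_j|\mu/j=O(\sqrt{m/j})$, and hence

$$B_{j+1}-B_j=\frac j{j+1}(\beta+ry_{j+1}-a_j)^2\ge\max\{0,1-O(\sqrt{m/j})\}.$$

Thus $B_j\ge\max\{\epsilon m/2,\ j-O(\sqrt{mj})\}$, which gives

$$\frac1{B_j}\le\frac{1+O(\sqrt{m/j})}{j},\qquad m\le j\le k.$$

Therefore $\sum_{j=m}^k1/B_j\le\ln M+O(1)$, and $\mu_{k+1}\ge\sigma$. Also, $q:=\beta^2/B_k=O(1/m)=o(1)$, so $r\le2$. This closes the induction.

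Since $a_k-\beta=\beta\mu_{k+1}/k$, we have $\theta=\beta(1+O(q))$. The three parts of $p_{k+1}$ are orthogonal, so

$$\|p_{k+1}\|^2=1-\epsilon q+O(q^2)\le1.$$

*3) Cost.* Define

$$\Phi_k=\|v_k\|^2-\frac{(ka_k)^2}{k+\mu_k}=B_k+\frac{k\mu_k}{k+\mu_k}a_k^2.$$

Then $\Phi_m=m$. In each later step, the terms linear in $y_{k+1}$ cancel, leaving

$$\Phi_{k+1}-\Phi_k=r^2\Big(1-\frac1{Q+1}\Big)-\beta^2\frac{Q\Delta}{Q+\Delta}\le1-\frac1{k+1+\mu}.$$

The inequality holds because $Q\Delta/(Q+\Delta)\ge(1+\epsilon)/B_k$ for large $M$.

Put $X=M/(\tau+\ln M)$. Since $F(\mu)\le\tau'+(1+3\epsilon)\ln M$, we have $1+M/\mu=M/F(\mu)\ge X/(1+3\epsilon)$ for large $M$. Summing the increments gives

$$\Phi_M\le M-\ln\frac{M+1+\mu}{m+1+\mu}\le M-\ln X+4\epsilon+o(1).$$

*4) Recentering.* Set

$$x_k=\frac{p_k-\mathbf 1_M/M}{\sqrt{1-1/M}},\qquad w=\sqrt{1-1/M}\;d_M,\qquad b=a_M.$$

Then $\|x_k\|\le1$ and $\langle w,x_k\rangle+b=y_k$. Since $F(\mu_M)\ge\tau'$,

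$$J\le\Big(1-\frac1M\Big)(B_M+\tau'a_M^2)\le\Big(1-\frac1M\Big)\Phi_M\le M-1-\ln X+4\epsilon+o(1).$$

Here $X\ge1-o(1)$, so $1+\ln X=G(M)-o(1)$. As $\epsilon$ is arbitrary, the lemma follows. ■

*Completion of the proofs of Theorems 1 and 2:* Fix $\epsilon>0$ and take $M=\lfloor N+G(N)-\epsilon\rfloor$. The map $v\mapsto\varphi(e^v)$ is $1$-Lipschitz and $M/N\to1$, so $G(M)=G(N)+o(1)$ uniformly in $t$. For large $N$, Lemma 5 gives a tree of depth $M$ with $J\le N$. By Lemma 1, this proves Theorem 2.

For $c\ge1$, we have $L_{c,t}\ge L_{\infty,t}$. Moreover, for $N>1$,

$$G(N)\ge\ln\big(1+\tfrac12\min\{tN,\sqrt N\}\big)\ge\Pi/2-\ln2.$$

This gives the remaining lower bound in Theorem 1, with bounded $N$ absorbed into $C_3$. ■

## VI. Comparison With the Retrained GVSVM

The *retrained GVSVM* predicts with a minimizer of (1) on all previous examples. Without a bias and with $c\ge1$, each mistake raises the objective by at least one, so retraining is optimal (compare [8]). With a bias it is not.

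*Theorem 3:* Fix $c\ge1$ and $t\in(0,\infty]$. There are sequences with $J\le N$ on which the retrained GVSVM makes at least

$$\Big(\frac{3+\tau}{2+\tau}-o(1)\Big)N$$

mistakes. The factor is $4/3$ for $t=1$ and $3/2$ for the standard SVM.

*Proof:* Let $v=1/(3+\tau)$, $0<\epsilon<v/2$, and $\theta=1-\epsilon$. Put

$$\chi=\theta^{-2}+\tau,\qquad q=\theta^{-1}\sqrt{(1-v+\epsilon)^2+v^2}.$$

Choose a large constant $\omega_0$, and let $\omega_{k+1}=\omega_k+\chi v^2/(2\omega_k)$. With orthonormal $e_*,e_0,e_1,\dots$, define

$$b_k=(-1)^k\frac v2,\qquad w_k=\omega_ke_*-\frac{b_k}{\theta}e_0+q\sum_{j=1}^ke_j.$$

Write $f_k=\langle w_k,\cdot\rangle+b_k$ and $N_k=\|w_k\|^2+\tau b_k^2$. For $l\ge k$,

$$\langle w_l,w_k\rangle+\tau b_lb_k-N_k=\omega_k(\omega_l-\omega_k)+\chi b_k(b_l-b_k)\ge0.\tag{9}$$

In stage $k=0,1,\dots$, first present more than $N_k$ copies of each of the points

$$p_k^\pm=\theta e_0\pm\frac{w_k-\tau b_k\theta e_0}{N_k},$$

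with labels $\pm1$. Then present the example

$$y_k=(-1)^{k+1},\qquad x_k=y_k\Big(\frac{(1-v+\epsilon)e_{k+1}+ve_{k+2}}q+\frac{v/2-\epsilon}{\omega_k}e_*\Big).$$

All these points lie in the unit ball if $\omega_0$ is large. By (9), $\pm f_l(p_k^\pm)\ge1$ for $l\ge k$, with equality for $l=k$. Substitution gives $y_kf_k(x_k)=-\epsilon$ and $y_kf_l(x_k)\ge1$ for $l>k$.

Just before $x_k$ arrives, $f_k$ therefore has no hinge loss. Spread the multipliers $(N_k\pm\tau b_k)/2$ equally over the copies of $p_k^\pm$, and give all other examples multiplier zero. The nonzero multipliers lie in $(0,c)$, and

$$\sum_iu_iy_ix_i=w_k,\qquad\sum_iu_iy_i=\tau b_k,$$

where the sums run over all examples presented so far. By the Karush–Kuhn–Tucker conditions, $(w_k,b_k)$ is the unique minimizer. Hence $x_k$ is misclassified.

After $M$ stages, $J\le N_M=(\chi v^2+q^2+o(1))M$. As $\epsilon\to0$, the coefficient tends to $1-2v+(3+\tau)v^2=(2+\tau)/(3+\tau)$. ■

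## VII. Discussion

The box constraint of the dual explains the transition. Without a bias, the hardest sequences have multipliers $\min\{c,1\}$, and each example contributes $2u-u^2$. A free bias requires the two classes to be balanced, which takes a total adjustment of order $\sqrt M$. For $c<1$, the multipliers sit at the upper end of the box, and the adjustment has a first-order cost. For $c\ge1$, they sit at the maximum of $2u-u^2$, and the cost is of second order. For data of radius $R$, the critical value is $cR^2=1$.

Several questions remain. Theorem 1 does not identify the constant in front of $\Pi$ for finite $c$, and the factor in Theorem 3 is only a lower bound. The optimal learners are given $N$. For $c<1$, the learner comes from Lemma 1 and is not claimed to be efficient. The upper bounds hold for every kernel with $K(x,x)\le1$, whereas the lower bounds use a dimension proportional to the number of mistakes.

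## VIII. Conclusion

The bias of the GVSVM never changes the leading term of the optimal mistake bound, even when it is left unpenalized. In that case its price has order $\sqrt N$ below $c=1$ and order $\ln N$ from $c=1$ onward. For hard margins, the price is given by one asymptotically exact formula for all $t$. A vote among GVSVMs with small $t$ and shifted bias penalties attains this formula for $t>1/N$, while a single retrained GVSVM with fixed $t$ does not.
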